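# Identifying Latent Structures in Dynamic Panels with a Fixed Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies panel vector autoregressions with fixed effects and, optionally, strictly exogenous regressors. The coefficients take finitely many unknown values, and group membership is unobserved. Individuals are sampled independently, the errors are martingale differences, and all moments are finite; no distribution is specified. We derive multiplicative moment conditions that hold exactly for finite $T$.

If each individual's conditional error variance is constant and nonsingular, and the regressors satisfy a rank condition, these moments identify the groups' coefficients from an explicit number of periods. Unit roots are allowed, and stable systems can be estimated at rate $\sqrt N$. In a single equation with one lag, continuous regressors and nonzero slopes, $4K-1$ periods identify up to $K$ groups under arbitrary conditional heteroskedasticity.

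For stable systems with convergent, nondegenerate time averages, we construct an estimator that is $\sqrt{NT}$-consistent and asymptotically normal for every $T$ above a constant. It has the oracle property whenever $T\to\infty$, however slowly. This requires either that conditional variances do not respond to past shocks or that the groups respond differently to the exogenous regressors. In contrast, if groups differ in their response to a continuous regressor with unrestricted feedback, the information for the coefficients is zero at every fixed $T$ under full-support conditions, even with Gaussian errors.

**JEL Classification:** C33, C36, C38

**Key Words:** Classification; Dynamic panel; Feedback; Fixed effects; Oracle property; Panel structure model; Panel VAR; Short panel

## 1 Introduction

Panels of households and firms usually have many individuals and few periods. Their outcomes are persistent, and there is little reason to expect the persistence, or the response to covariates, to be the same for everyone. The panel structure model accommodates this by letting the coefficients vary over a few latent groups while each individual keeps a fixed effect. A basic question is whether the length of the panel must grow with its width before the group coefficients can be learned.

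Existing work falls into two categories. The first classifies individuals and then pools within the estimated groups. Su, Shi, and Phillips (2014, 2016; hereafter SSP) introduce the classifier-Lasso (C-Lasso) and prove an oracle property: their estimator behaves as if membership were known. They aim at short wide panels, but their argument needs every individual to be classified correctly. This requires $T/\ln N\to\infty$ even for bounded data. The bias correction for dynamic least squares in the 2014 version also requires $N/T^3\to0$. Bonhomme and Manresa (2015) show that K-means has a pseudo-true limit when $T$ is fixed. Dzemski and Okui (2021) allow a vanishing fraction of misclassified individuals, again with $T/\ln N\to\infty$.

The second category keeps $T$ fixed and restricts the model in other ways:

- Finite mixture models treat individuals of the same type as draws from one conditional distribution (Kasahara and Shimotsu, 2009; Hao and Kasahara, 2025; Florens and Simoni, 2026).
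- Arellano and Bonhomme (2012) allow random coefficients on strictly exogenous regressors.
- For heterogeneous first-order autoregressions, Mavroeidis, Sasaki, and Welch (2015) assume Gaussian errors. Pesaran and Yang (2024) assume stationary differences and error variances independent of the coefficients.
- Tang and Yu (2026) require the regressors to be independent of the coefficients and effects, given the initial condition.
- Bakshi, Liu, Moitra, and Yau (2023) learn mixtures of linear systems from short trajectories, with randomized inputs and without fixed effects.

With unrestricted random coefficients on predetermined regressors, point identification generally fails (Chamberlain, 2022; Lee, 2026).

The present paper shows that, for a broad class of dynamic panel structure models, $T$ need not grow with $N$. Our starting point is the C-Lasso penalty, a product over groups that vanishes as soon as one factor does. We turn this product into a moment condition.

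The obstacle is that the factors are dependent in a dynamic model. To see how this is overcome, take two AR(1) groups with coefficients $\rho_1$ and $\rho_2$. In both groups, $(1-\rho_1L)(1-\rho_2L)\Delta y_{it}$ is a moving average of three consecutive errors. It is free of the fixed effect and of the earlier history, and it can be formed without knowing the group. Statistics built from separate stretches of this series can be multiplied, and their conditional means multiply. We obtain four results.

First, consider a $d$-variate autoregression of order $p$ with at most $K$ groups and constant individual-specific error variances. Under rank conditions, $(2K-1)(6Kpd+4)$ periods identify the number of groups and their coefficients. The groups may share roots, have unit roots, or be cointegrated. A minimum distance estimator is $\sqrt N$-consistent in the stable case.

Second, in the first-order single equation used in SSP's application, $4K-1$ periods suffice when the regressors are strictly exogenous and continuous and their slopes are nonzero. No variance restriction is needed. The linear order in $K$ cannot be improved.

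Third, for stable systems satisfying Assumptions B1–B2 below, a single estimator delivers valid inference for all $T\ge T_0$, where $T_0$ does not depend on $N$. Up to a negligible remainder, its normalized mean-square distance from the oracle estimator is $O(T^{-1/3})$. The number of misclassified individuals may diverge, because their contribution to the estimating equations has mean exactly zero.

Fourth, some restriction on feedback is necessary. The vector autoregression allows linear, group-specific feedback. Section 4 shows, in a Gaussian model with full support, that unrestricted feedback rules out regular $\sqrt N$ estimation.

Several ingredients have antecedents. Multiplying a system by the determinant of its lag polynomial gives the final equations of Zellner and Palm (1974). Variance restrictions supply moments in Ahn and Schmidt (1995). Comparing two mixtures through tensor products over the union of their components is the method of Vandermeulen and Scott (2019). Signed weights correct misclassification in Bolck, Croon, and Hagenaars (2004). We remove fixed effects by forward and backward demeaning, following Arellano and Bover (1995) and Hayakawa (2009).

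Section 2 treats fixed $T$, Section 3 the oracle property, and Section 4 unrestricted feedback. Section 5 concludes. Proofs are in Appendices A–C.

NOTATION. $L$ is the lag operator and $\Delta=1-L$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of arrays, $\otimes$ for the tensor product, and $A^*$ for the conjugate transpose. We abbreviate "positive definite" to p.d. and "with probability approaching one" to w.p.a.1. Positive constants $c,C$ do not depend on $N$ or $T$. The index $i$ is dropped when one individual is considered.

## 2 Identification and Estimation with Fixed T

### 2.1 Dynamic Panel Structure Models

Individual $i$ belongs to an unobserved group $g_i\in\{1,\dots,K_0\}$, and

$$y_{it}=\alpha_{g_i}w_{it}+\mu_i+u_{it},\qquad w_{it}=(y_{i,t-1}',\dots,y_{i,t-p}',x_{it}')',\qquad t=1,\dots,T. \tag{2.1}$$

Here $y_{it}\in\mathbb R^d$, and the matrices $\alpha_1,\dots,\alpha_{K_0}$ are fixed and distinct. We observe $(y_{it},w_{it})$. Either the lags or the regressors $x_{it}$ may be absent. With $K_0=1$ this is a panel vector autoregression as in Holtz-Eakin, Newey, and Rosen (1988).

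For a coefficient matrix $\theta=(A_1,\dots,A_p,B)$, write $A_\theta(z)=I-\sum_jA_jz^j$ and $B_\theta=B$. We call $\theta$ *stable* if $\det A_\theta(z)\ne0$ for $|z|\le1$, and *nonexplosive* if this holds for $|z|<1$.

**ASSUMPTION A1.** *(i) Individuals are independent and identically distributed, and $P(g=k)\ge c$ for each $k$.*

*(ii) There is a filtration $\{\mathcal F_t\}$ such that $g$, $\mu$, the initial values and $x=(x_1,\dots,x_T)$ are $\mathcal F_0$-measurable, $u_t$ is $\mathcal F_t$-measurable, and $E(u_t|\mathcal F_{t-1})=0$.*

*(iii) For every $q$, the $q$th moments of $\mu$, $u_t$, $x_t$ and the initial values are bounded by a constant $C_q$.*

**ASSUMPTION A2.** *$\Sigma_t=E(u_tu_t'|\mathcal F_{t-1})$ is $\mathcal F_0$-measurable.*

Assumption A1 leaves the dependence among membership, effects, initial values and regressors unrestricted. Predetermined variables with linear laws of motion are placed in $y_{it}$. Assumption A2 holds if the errors are independent over time given individual characteristics, with distributions that may vary over both $i$ and $t$. It excludes ARCH effects, and it is not needed for Theorem 2.3 or for one of the two cases of Theorem 3.1.

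### 2.2 Multiplicative Moment Conditions

Given a list of coefficient matrices $\theta_1,\dots,\theta_J$, put $h=Jpd+1$ and

$$D(z)=(1-z)\prod_{l=1}^J\det A_{\theta_l}(z)=\sum_{j=0}^hD_jz^j,\qquad \Pi_s(z)=\sum_{j=s}^hD_jD_{j-s}z^j .$$

The filtered residual for candidate $l$ is

$$R_{lt}=D(L)(y_t-\theta_lw_t),\qquad t>h. \tag{2.2}$$

For $t>3h$, define $Z_{lt}=(Z^{(1)}_{lt},Z^{(2)}_{lt})$ by

$$Z^{(1)}_{lt}=\big(R_{lt}x_{t-s}'\big)_{s=0}^h,\qquad Z^{(2)}_{lt}=\Big(\Pi_0(L)[R_{lt}R_{l,t-s}']-\Pi_s(L)[R_{lt}R_{lt}']\Big)_{s=1}^h, \tag{2.3}$$

where $L$ shifts the whole bracket.

Suppose the list contains every $\alpha_k$. Lemma A.1 shows that, under A1–A2, the conditional mean of $Z_{lt}$ given $\mathcal F_{t-3h-1}$ is $\mathcal F_0$-measurable in every group. It is zero for individuals whose coefficient is $\theta_l$.

Let $K\ge K_0$ be known, and let $\Theta$ be a compact set of nonexplosive matrices containing the $\alpha_k$. For $\boldsymbol\theta,\boldsymbol\vartheta\in\Theta^K$, use the concatenated list $(\boldsymbol\theta,\boldsymbol\vartheta)$ of length $J=2K$ and define

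$$f(\boldsymbol\theta,\boldsymbol\vartheta)=\bigotimes_{l=1}^{2K-1}Z_{l,t_l},\qquad t_l=l(3h+1). \tag{2.4}$$

The last entry of the list enters only through the filter $D$.

### 2.3 Identification and Rate of Convergence

**ASSUMPTION A3.** *(i) $\Sigma_t=\Sigma$ for all $t$, where the random matrix $\Sigma$ is almost surely p.d.*

*(ii) Given $g$ and $x_1,\dots,x_{t-1}$, the distribution of $x_t$ is almost surely not concentrated on an affine hyperplane.*

Part (i) allows any dependence between $\Sigma$ and the other individual characteristics. Part (ii) allows discrete regressors and is void when there are none.

**Theorem 2.1** *Suppose that Assumptions A1–A3 hold and $T\ge(2K-1)(6Kpd+4)$. A list $\boldsymbol\theta\in\Theta^K$ satisfies*

$$Ef(\boldsymbol\theta,\boldsymbol\vartheta)=0\quad\text{for all }\boldsymbol\vartheta\in\Theta^K$$

*if and only if it contains every $\alpha_k$. Hence the distribution of the data determines $K_0$ and the set $\{\alpha_1,\dots,\alpha_{K_0}\}$.*

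**REMARK 1.** The groups need only have distinct coefficients. In particular, a unit root group can be distinguished from stationary groups with fixed $T$, and the pattern of Granger causality within each latent group is identified. SSP (2014) list both problems among the intended uses of the model.

Now take $K=K_0$, and let $\tilde{\boldsymbol\alpha}$ minimize

$$\hat Q(\boldsymbol\theta)=\max_{\boldsymbol\vartheta\in\Theta^K}\Big\|N^{-1}\sum_{i=1}^Nf_i(\boldsymbol\theta,\boldsymbol\vartheta)\Big\|$$

over $\Theta^K$. Write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_{K_0})$. Statements about estimators hold after a suitable permutation of labels.

**Theorem 2.2** *Under the conditions of Theorem 2.1, with $T$ and the population fixed, $\tilde{\boldsymbol\alpha}\xrightarrow{P}\boldsymbol\alpha$ as $N\to\infty$. If every $\alpha_k$ is stable, then $\tilde{\boldsymbol\alpha}-\boldsymbol\alpha=O_P(N^{-1/2})$.*

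### 2.4 The First-Order Model

Far fewer periods are needed in the leading case

$$y_{it}=\rho_{g_i}y_{i,t-1}+\beta_{g_i}'x_{it}+\mu_i+u_{it},\qquad y_{it}\in\mathbb R. \tag{2.5}$$

**Theorem 2.3** *Suppose that (2.5) satisfies Assumption A1 with $K_0\le K$, that every $\beta_k\ne0$, and that $x$ has a Lebesgue density.*

*(i) Let $T\ge4K-1$. Any model of the form (2.5) that satisfies A1, has at most $K$ groups and generates the same data distribution has the same coefficients and the same probabilities $P(g=k|x)$, up to labels.*

*(ii) If $T\le2K-2$, two such models with different coefficients can generate the same data distribution.*

**REMARK 2.** Nothing is assumed about the $\rho_k$ or about conditional variances. Seven periods after the initial observation suffice for two groups, and eleven for three.

## 3 Oracle Estimation without a Growth Condition on T

In this section $T$ and the population may vary with $N$. The $\alpha_k$ and the constants in the assumptions stay fixed.

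### 3.1 Weighted Estimating Equations

Let $n=\lfloor T^{2/3}\rfloor$ and $I_0=\{1,\dots,n\}$. Let $\hat b_i$ be the least squares slope in the regression of $y_{it}$ on $w_{it}$ and a constant over $I_0$, using a generalized inverse if necessary. The estimator has three steps.

**1. Pilot.** Using the first $N_1=\lfloor\sqrt N\rfloor$ individuals, minimize

$$N_1^{-1}\sum_{i\le N_1}\min_{k\le K}\min\{1,\|\hat b_i-a_k\|\} \tag{3.1}$$

over $\boldsymbol a=(a_1,\dots,a_K)$. Let $\hat K$ be the smallest $K$ for which the minimum is at most $n^{-1/4}$, and let $\boldsymbol a$ be a corresponding minimizer. Set $K=\hat K$. For $i>N_1$, let $\hat g_i$ index the $a_k$ nearest to $\hat b_i$.

**2. Weights.** Split the dates into consecutive blocks

$$I_0,\ W,\ I_*,\ I_1,\dots,I_K,$$

all of length $n$ except $W$. Use (2.3) with the list $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$, so that now $h=Kpd+1$. Let $\bar Z_l(I;\boldsymbol\theta)$ be the average of $Z_{lt}$ over the block $I$ without its first $3h$ dates. For each individual, put

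$$e_l=\frac{\bar Z_l(I_0;\boldsymbol a)}{\max\{\|\bar Z_l(I_0;\boldsymbol a)\|^2,\,1/n\}},\qquad \omega_l(\boldsymbol\theta)=\big\langle e_l,\bar Z_l(I_l;\boldsymbol\theta)\big\rangle .$$

At the true coefficients, $\omega_l$ has conditional mean zero in group $l$ and is close to one in the other groups.

**3. Estimation.** Let bars with subscripts $0$ and $*$ denote averages over $I_0$ and $I_*$. Define

$$S_k(\theta_k)=\sum_{t\in W}\big[y_t-\bar y_*-\theta_k(w_t-\bar w_*)\big](w_t-\bar w_0)',$$

$$\psi_k(\boldsymbol\theta)=\mathbf 1\{\hat g=k\}\,S_k(\theta_k)\prod_{l\ne k}\omega_l(\boldsymbol\theta). \tag{3.2}$$

Stack the entries of $\psi_1,\dots,\psi_K$ for individual $i$ in the vector $\boldsymbol\psi_i$. The estimator $\hat{\boldsymbol\alpha}$ is the root of $\sum_{i>N_1}\boldsymbol\psi_i(\boldsymbol\theta)=0$ nearest to $\boldsymbol a$. If the blocks do not fit or there is no root, set $\hat{\boldsymbol\alpha}=\boldsymbol a$. The variance estimator is

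$$\hat V=\Big(\sum_i\partial\boldsymbol\psi_i\Big)^{-1}\Big(\sum_i\boldsymbol\psi_i\boldsymbol\psi_i'\Big)\Big(\sum_i\partial\boldsymbol\psi_i\Big)^{-1\prime},$$

where the sums run over $i>N_1$, $\partial$ denotes the Jacobian, and all terms are evaluated at $\hat{\boldsymbol\alpha}$.

### 3.2 The Oracle Property

In the following assumption $h=K_0pd+1$.

**ASSUMPTION B1.** *(i) Every $\alpha_k$ is stable.*

*(ii) There are $\mathcal F_0$-measurable $x_\infty$, $\Sigma_\infty$ and $\Xi_0,\dots,\Xi_{2h}$ with the following property. For every $q$, the sum over any $\nu$ consecutive available dates of each of*

$$x_t-x_\infty,\qquad (x_t-x_\infty)(x_{t-s}-x_\infty)'-\Xi_s,\qquad u_tu_t'-\Sigma_\infty$$

*has $L^q$ norm at most $C_q\sqrt\nu$.*

*(iii) With $\Xi_{-s}=\Xi_s'$, the eigenvalues of $\Sigma_\infty$ and of $(\Xi_{s-j})_{0\le j,s\le h}$ lie in $[c,C]$. Also $E(u_tu_t'|\mathcal F_{t-1})\ge cI$.*

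**ASSUMPTION B2.** *Either (a) Assumption A2 holds, or (b) the transfer functions $A_{\alpha_k}(z)^{-1}B_{\alpha_k}$ are pairwise distinct. In case (b), $Z^{(2)}$ is omitted from the weights.*

Assumption B1 says that each individual's time averages converge at the usual rate to nondegenerate limits, which may differ across individuals. Case (b) of B2 allows conditional heteroskedasticity. In a single equation it holds whenever at most one group has $B_{\alpha_k}=0$.

Our benchmark knows both the groups and the individual means. Let

$$y_\infty=A_{\alpha_g}(1)^{-1}(B_{\alpha_g}x_\infty+\mu),$$

and let $\dot y_t$ and $\dot w_t$ denote $y_t$ and $w_t$ in deviations from $y_\infty$ and $x_\infty$. The oracle estimator $\hat\alpha^o_k$ is the pooled least squares regression of $\dot y_{it}$ on $\dot w_{it}$ within the true group $k$.

**Theorem 3.1** *Suppose that Assumptions A1, B1 and B2 hold. There are constants $T_0$ and $C$, depending only on $\boldsymbol\alpha$ and the constants in these assumptions, such that the following hold as $N\to\infty$ along any sequence $T=T_N\ge T_0$, bounded or not.*

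*(i) $P(\hat K=K_0)\to1$.*

*(ii) $\hat{\boldsymbol\alpha}-\boldsymbol\alpha=O_P((NT)^{-1/2})$ and $\hat V^{-1/2}\operatorname{vec}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\xrightarrow{D}N(0,I)$.*

*(iii) $\sqrt{NT}(\hat{\boldsymbol\alpha}-\hat{\boldsymbol\alpha}^o)=\xi_N+o_P(1)$, where $E\|\xi_N\|^2\le CT^{-1/3}$.*

*In particular, $\hat{\boldsymbol\alpha}$ is asymptotically equivalent to the oracle estimator whenever $T\to\infty$.*

**REMARK 3.** No condition relates $T$ to $N$, and no bias correction is made. The preliminary classification $\hat g$ serves to control the variance. The weights remove the misclassification bias, and the two-sided demeaning removes the dynamic panel bias.

**REMARK 4.** The assumptions cover the three simulation designs of SSP (2014). Their design with an endogenous regressor is covered through its reduced form: the outcome and the endogenous regressor form $y_{it}$, and the exogenous variables form $x_{it}$. Structural coefficients that are smooth functions of a grouped reduced form inherit the conclusions by the delta method.

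**REMARK 5.** The constant $T_0$ depends on the separation of the groups and may be large. The block design was chosen for a transparent proof and has not been tuned for small samples. Section 2 gives the results with explicit panel lengths.

## 4 Unrestricted Feedback

We now ask whether a predetermined regressor can be left without a law of motion. Consider (2.5) with scalar $x_t$, and replace A1(ii) as follows. The error $u_t$ is standard normal and independent of $(g,\mu,y_0,\dots,y_{t-1},x_1,\dots,x_t)$. The nuisance parameters are the distribution of $(g,\mu,y_0)$ and the conditional distribution of each $x_t$ given $(g,\mu)$ and the past. Both are unrestricted.

**Theorem 4.1** *Fix $T$, and suppose that $\beta_k\ne\beta_l$ for some pair of groups. Suppose that $(\mu,y_0)$ given $g$, and each $x_t$ given $(g,\mu)$ and the past, have positive Lebesgue densities. Suppose also that the model is differentiable in quadratic mean in its coefficients. Then the semiparametric information for every coefficient is zero, and no coefficient has a regular $\sqrt N$-consistent estimator.*

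**REMARK 6.** The completeness argument in the proof is related to those of Chamberlain (2022) and Bonhomme, Dano, and Graham (2025) for unrestricted random coefficients. Here two support points are enough. The true feedback may well be linear; information is lost because the model does not impose this.

## 5 Conclusion

Under the conditions given here, the coefficients of a dynamic panel structure model can be identified and estimated at the parametric rate with a bounded number of periods. The oracle property requires only that $T$ diverge. Uniformly correct classification is needed for neither conclusion.

The results use martingale difference errors and cross-sectional independence, which are stronger in those respects than the high-level conditions of SSP. They do not cover time effects or groups whose coefficients approach one another. The smallest identifying panel length and the finite-sample performance of the estimators remain to be studied.

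---

## APPENDIX

## A Proof of the Results in Section 2

**Lemma A.1** *Suppose that A1 holds and that the list $\theta_1,\dots,\theta_J$ contains every $\alpha_k$. Put $\Lambda_{kl}=A_{\theta_l}A_{\alpha_k}^{-1}$ and*

$$H_{kl}=D\Lambda_{kl},\qquad G_{kl}=DA_{\theta_l}\big(A_{\alpha_k}^{-1}B_{\alpha_k}-A_{\theta_l}^{-1}B_{\theta_l}\big).$$

*(i) $H_{kl}$ and $G_{kl}$ are matrix polynomials of degree at most $h$ that vanish at $z=1$. On $\{g=k\}$, for $t>h$,*

$$R_{lt}=H_{kl}(L)u_t+G_{kl}(L)x_t. \tag{A.1}$$

*(ii) Under A2, $V_{lt}=E(Z_{lt}|\mathcal F_{t-3h-1})$ is $\mathcal F_0$-measurable and vanishes on $\{\alpha_g=\theta_l\}$. For the component $Z^{(1)}_{lt}$ this holds without A2.*

**Proof.** (i) Since $\alpha_k$ is in the list, $D/\det A_{\alpha_k}$ is a polynomial with the factor $1-z$. Hence

$$H_{kl}=(D/\det A_{\alpha_k})\,A_{\theta_l}\operatorname{adj}A_{\alpha_k}$$

vanishes at $1$ and has degree at most $1+(J-1)pd+p+p(d-1)=h$. The same is true of $G_{kl}=H_{kl}B_{\alpha_k}-DB_{\theta_l}$. Apply $H_{kl}(L)$ to $A_{\alpha_k}(L)y_t=B_{\alpha_k}x_t+\mu+u_t$. Since $H_{kl}A_{\alpha_k}=DA_{\theta_l}$ and $H_{kl}(1)=0$, we obtain (A.1).

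(ii) By (A.1), $Z^{(1)}_{lt}$ is affine and $Z^{(2)}_{lt}$ is quadratic in $u_{t-3h},\dots,u_t$, with $\mathcal F_0$-measurable coefficients. Given $\mathcal F_{t-3h-1}$, these errors have mean zero and are mutually uncorrelated. Under A2 their variances are $\mathcal F_0$-measurable. This proves measurability.

If $\alpha_g=\theta_l$, then $R_{lt}=D(L)u_t$. The first component then has conditional mean zero, and $R_{lt}R_{l,t-s}'$ has conditional mean $\Pi_s(L)\Sigma_t$. The second component therefore has conditional mean $\Pi_0(L)\Pi_s(L)\Sigma_t-\Pi_s(L)\Pi_0(L)\Sigma_t=0$. ∎

Let $F$ be a Hermitian matrix function on the unit circle such that $|D|^2F=\sum_{|s|\le h}\Gamma_sz^s$ with real $\Gamma_s$. Define the linear map

$$M(F)=\big(\Pi_0(1)\Gamma_s-\Pi_s(1)\Gamma_0\big)_{s=1}^h .$$

The Fourier coefficients of $|D|^2$ are $\Pi_{|s|}(1)$, with $\Pi_0(1)\ge1$, and $\Gamma_{-s}=\Gamma_s'$. Consequently,

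$$M(F)=0\quad\text{if and only if $F$ is constant almost everywhere.} \tag{A.2}$$

Under A3(i), if $G_{kl}=0$, then (A.1) gives $V^{(2)}_{lt}=M(\Lambda_{kl}\Sigma\Lambda_{kl}^*)$ on $\{g=k\}$.

**Lemma A.2** *Let $\alpha$ and $\theta$ be nonexplosive, let $\Lambda=A_\theta A_\alpha^{-1}\ne I$, and let $\Sigma$ be p.d. Then $\Lambda\Sigma\Lambda^*$ is not constant on the unit circle.*

**Proof.** Suppose it equals a constant $F$. Then the rational function $\Lambda$ is bounded on the circle, so it has no poles in the closed disc. Write $\Lambda=I+\sum_{j\ge1}\Lambda_jz^j$. Averaging over the circle gives

$$F=\Sigma+\sum_{j\ge1}\Lambda_j\Sigma\Lambda_j',$$

so $\det F>\det\Sigma$. On the other hand, $\det F=|\det\Lambda|^2\det\Sigma$ on the circle. The polynomials $\det A_\theta$ and $\det A_\alpha$ equal one at the origin and have no zeros in the open disc. By Jensen's formula, $\ln|\det\Lambda|$ averages to zero over the circle. Hence $\det F=\det\Sigma$, a contradiction. ∎

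Fix a group $k$. Call a random array *positive at date $t$* if, on $\{g=k\}$, some nonrandom linear functional of it either

- is almost surely positive, or
- equals $\|G(L)x_t\|^2$ for a nonzero polynomial $G$ of degree at most $h$.

Two kinds of array have this property:

**(P1)** An array containing $\big((G(L)x_t)x_{t-s}'\big)_{s=0}^h$ with $G\ne0$. Take the inner product with the coefficients of $G$.

**(P2)** An array containing $\mathcal L(\Sigma)$, where $\mathcal L$ is linear and nonzero at every p.d. matrix. The image of the p.d. cone is convex, is open in the range of $\mathcal L$, and omits the origin. By the separating hyperplane theorem, some linear functional is positive on all of it.

**Lemma A.3** *Under A3, if $U_l$ is positive at date $t_l$ for $l=1,\dots,2K-1$ and has moments of all orders, then $E[\mathbf 1\{g=k\}\bigotimes_lU_l]\ne0$.*

**Proof.** Apply the tensor product of the functionals. The result is a product of nonnegative factors, so it suffices to show that they are simultaneously positive with positive probability.

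Consider a factor $\|G(L)x_{t_l}\|^2$, and let $j$ be the smallest lag with $G_j\ne0$. Condition on $g=k$ and on the regressors dated before $t_l-j$. By A3(ii), the factor is positive with positive conditional probability. Since $t_l-j>t_{l-1}$, the earlier factors of this kind are functions of the conditioning variables. Induction over $l$ completes the proof. ∎

**Proof of Theorem 2.1.** Whenever the concatenated list contains every $\alpha_k$, Lemma A.1 applies. The variable $Z_{l,t_l}$ is $\mathcal F_{t_l}$-measurable, and $t_{l+1}-3h-1=t_l$. Conditioning successively from the last factor to the first gives

$$Ef(\boldsymbol\theta,\boldsymbol\vartheta)=E\bigotimes_{l=1}^{2K-1}V_{l,t_l}. \tag{A.3}$$

If $\boldsymbol\theta$ contains every $\alpha_k$, one factor vanishes in each group. Thus (A.3) is zero for all $\boldsymbol\vartheta$.

Conversely, suppose $\boldsymbol\theta$ omits $\alpha_k$. Let $\boldsymbol\vartheta$ consist of the $\alpha_j$ with $j\ne k$, then $K-K_0$ copies of $\theta_1$, and finally $\alpha_k$. The product in (A.3) vanishes outside group $k$. None of the first $2K-1$ entries of the list equals $\alpha_k$.

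For each $l\le2K-1$ there are two cases. If $G_{kl}\ne0$, then $V_{l,t_l}$ is of type (P1). If $G_{kl}=0$, then $\Lambda_{kl}\ne I$, since otherwise the $l$th entry would equal $\alpha_k$. In that case $V_{l,t_l}$ is of type (P2), by (A.2) and Lemma A.2. Lemma A.3 now shows that (A.3) is nonzero.

The set $\{\alpha_k\}$ therefore consists of the matrices that appear in every solution $\boldsymbol\theta$. ∎

**Proof of Theorem 2.2.** Let $Q(\boldsymbol\theta)=\max_{\boldsymbol\vartheta}\|Ef(\boldsymbol\theta,\boldsymbol\vartheta)\|$. The function $f$ is a polynomial in $(\boldsymbol\theta,\boldsymbol\vartheta)$ with square integrable coefficients. Hence $Q$ is continuous and $\sup|\hat Q-Q|=O_P(N^{-1/2})$. Since $Q(\boldsymbol\alpha)=0$, we obtain $Q(\tilde{\boldsymbol\alpha})=O_P(N^{-1/2})$. By Theorem 2.1, $Q$ vanishes only at permutations of $\boldsymbol\alpha$. Consistency follows from compactness.

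For the rate, it suffices to bound $Q$ below by a multiple of the distance to the nearest permutation of $\boldsymbol\alpha$. If there is no such bound, then after relabeling there is a sequence $\boldsymbol\theta^r\to\boldsymbol\alpha$ with

$$Q(\boldsymbol\theta^r)/\delta_r\to0,\qquad \delta_r=\max_j\|\theta_j^r-\alpha_j\|>0 .$$

Pass to a subsequence along which the maximum is attained at one index $k$ and $(\theta^r_k-\alpha_k)/\delta_r\to\eta\ne0$. Let $\boldsymbol\vartheta$ be $\boldsymbol\alpha$ with $\alpha_k$ placed last. Then (A.3) holds, and only group $k$ contributes. On that group, every factor with $l\ne k$ converges to an array of type (P1) or (P2), as in the preceding proof.

It remains to examine the factor $l=k$. Write $D$ for the limiting filter. Then

$$\frac{\Lambda_{kk}-I}{\delta_r}\to\dot\Lambda=(A_\eta-I)A_{\alpha_k}^{-1},\qquad \frac{G_{kk}}{\delta_r}\to\dot G=D(\dot\Lambda B_{\alpha_k}-B_\eta).$$

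The regressors contribute only $O(\delta_r^2)$ to $V^{(2)}_{k,t_k}$, and $M(\Sigma)=0$ for every filter. Therefore

$$\frac{V_{k,t_k}}{\delta_r}\to\Big(\big((\dot G(L)x_{t_k})x_{t_k-s}'\big)_{s=0}^h,\ M(\dot\Lambda\Sigma+\Sigma\dot\Lambda^*)\Big).$$

All these limits hold in every $L^q$, because the arrays are polynomials in $(x,\Sigma)$ with convergent coefficients.

If $\dot\Lambda=0$, then $B_\eta\ne0$. Hence $\dot G\ne0$ and the limit is of type (P1). If $\dot\Lambda\ne0$, stability gives an expansion $\dot\Lambda=\sum_{j\ge1}\dot\Lambda_jz^j$ on the closed disc. The $j$th Fourier coefficient of $\dot\Lambda\Sigma+\Sigma\dot\Lambda^*$ is $\dot\Lambda_j\Sigma$, which is nonzero for some $j\ge1$. By (A.2), the limit is of type (P2).

Lemma A.3 shows that $Ef(\boldsymbol\theta^r,\boldsymbol\vartheta)/\delta_r$ has a nonzero limit, a contradiction. ∎

**Proof of Theorem 2.3.** (i) Let $\theta_l=(\rho_l,\beta_l')$, $l=1,\dots,J$, be the distinct coefficients of the two models together, so that $J\le2K$. Fix a coefficient $\theta_k$ of the true model. We construct a statistic $\phi$ such that, in both models,

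$$E(\phi|x)=P(\alpha_g=\theta_k|x). \tag{A.4}$$

The probabilities of the true coefficients sum to one, so (A.4) proves the claim.

Let $\mathcal E=\{l\ne k:\rho_l=\rho_k\}$ and $\mathcal O=\{l:\rho_l\ne\rho_k\}$. Put $s=2|\mathcal E|$ and $m=|\mathcal O|$.

*Removing the groups in $\mathcal O$.* Let $D_0(z)$ be the product of $1-\rho z$ over the distinct values of $\rho$ in the list, and let $D_l(z)=D_0(z)/(1-\rho_lz)$. Define

$$Y=\big(D_0(L)\Delta y_t\big)_{t=s+m+2}^{s+2m+1}.$$

Its last date is $2J-1\le T$. On $\{\alpha_g=\theta_l\}$,

$$D_0(L)\Delta y_t=D_l(L)(\beta_l'\Delta x_t+\Delta u_t).$$

Since $\deg D_l\le m$, the errors in $Y$ are dated after $s$. Thus $E(Y|\mathcal F_s)=Y_l(x)$ on this event, where $Y_l(x)=(D_l(L)\beta_l'\Delta x_t)_t$.

We claim that, for almost every $x$, $Y_k(x)$ lies outside the affine hull of $\{Y_l(x):l\in\mathcal O\}$. The polynomials $D_l$ for distinct values of $\rho$ are linearly independent, because their reversals are multiples of the Lagrange polynomials. Consider the filters

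$$F_l=(1-z)(D_l\beta_l-D_k\beta_k),\qquad l\in\mathcal O .$$

Every affine combination of them has coefficient $-\beta_k\ne0$ on $(1-z)D_k$, and so is nonzero. It therefore suffices to show that $F\mapsto(F(L)'x_t)_t$ is injective on their span for almost every $x$.

The span has dimension $\nu\le m$. Choose successively distinct nonzero numbers $z_1,\dots,z_\nu$ and vectors $v_1,\dots,v_\nu$ such that $F\mapsto(F(z_r)'v_r)_r$ is injective on it. This is possible because a nonzero polynomial has finitely many zeros. For the path $x_t=\sum_rz_r^{-t}v_r$,

$$F(L)'x_t=\sum_rz_r^{-t}F(z_r)'v_r .$$

By the Vandermonde determinant, the map is injective at this path. One of its $\nu\times\nu$ minors is thus a nonzero polynomial in $x$, which proves the claim.

Orthogonal projection now provides an affine function $\ell_x$, measurable in $x$, with $\ell_x(Y_k)=1$ and $\ell_x(Y_l)=0$ for $l\in\mathcal O$. If $\mathcal O$ is empty, take $\ell_x=1$.

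*Removing the groups in $\mathcal E$.* Assign the dates $\tau_l=2,4,\dots,s$ to the elements of $\mathcal E$, and put

$$\phi=\ell_x(Y)\prod_{l\in\mathcal E}\frac{\Delta(y_{\tau_l}-\theta_lw_{\tau_l})}{(\beta_k-\beta_l)'\Delta x_{\tau_l}} .$$

The denominators are almost surely nonzero. Given $x$, $\phi$ is a polynomial in the outcomes and hence integrable.

Conditioning on $\mathcal F_s$ replaces $\ell_x(Y)$ by an $\mathcal F_0$-measurable variable, equal to zero in the groups of $\mathcal O$ and one in group $k$. In a group $j$ with $\rho_j=\rho_k$, the $l$th numerator has conditional mean $(\beta_j-\beta_l)'\Delta x_{\tau_l}$ given $\mathcal F_{\tau_l-2}$. Successive conditioning gives $E(\phi|\mathcal F_0)=\mathbf 1\{\alpha_g=\theta_k\}$, and (A.4) follows.

(ii) We adapt the classical example for binomial mixtures (Teicher, 1963). Let $\rho=\mu=y_0=0$, and let the $x_t$ be independent uniform variables on $(0,1)$, independent of the slope $\beta$. Given $(\beta,x)$, let the $y_t$ be independent Bernoulli variables with means $\beta x_t$.

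Give the slope $(j+1)/(2K+1)$ probability proportional to $\binom{2K-1}{j}$. Use the even $j\in\{0,\dots,2K-1\}$ in one model and the odd $j$ in the other. A difference of order $2K-1$ annihilates polynomials of lower degree, so the two slope distributions share their first $2K-2$ moments. The probability of any outcome path is a polynomial in $\beta$ of degree at most $T$. The two data distributions therefore coincide. ∎

## B Proof of the Results in Section 3

Write $X=O_*(r)$ if $\|X\|_{L^q}\le C_qr$ for every $q$, uniformly in $N$ and $T\ge T_0$. By Hölder's inequality, orders multiply under products. By Burkholder's inequality, a sum of $\nu$ martingale differences that are uniformly $O_*(1)$ is $O_*(\sqrt\nu)$. Stability gives $y_t=O_*(1)$.

Call an event *negligible* if its probability is $O(T^{-q})$ for every $q$. Its indicator is then $O_*(T^{-r})$ for every $r$. If $X=O_*(n^{-1/2})$, Markov's inequality shows that $\{\|X\|>c\}$ is negligible. We increase $T_0$ finitely many times below.

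**Lemma B.1** *Under the conditions of Theorem 3.1, the following hold for any interval $I$ of $\nu\ge n$ dates.*

*(i) $\sum_{t\in I}\dot w_t=O_*(\sqrt\nu)$.*

*(ii) The smallest eigenvalue of the sample covariance matrix of $w_t$ over $I$ is at least $c-O_*(\nu^{-1/2})$.*

*(iii) On $\{g=k\}$, for $l\ne k$, $\bar Z_l(I;\boldsymbol\alpha)=\zeta_{kl}+O_*(\nu^{-1/2})$. Here $\zeta_{kl}=O_*(1)$ does not depend on $I$, and $\|\zeta_{kl}\|\ge c$.*

**Proof.** Write $A=A_{\alpha_g}$ and $B=B_{\alpha_g}$.

(i) Summing (2.1) over $I$ gives

$$A(1)\sum_I\dot y_t=B\sum_I(x_t-x_\infty)+\sum_Iu_t+O_*(1).$$

The right side is $O_*(\sqrt\nu)$, and lagging changes the left side by $O_*(1)$.

For the remaining parts, consider the vector formed by $u_{t-j}$ and $x_{t-j}-x_\infty$ for $0\le j\le2h$. Products of errors at different dates are martingale differences, as are products of errors with regressors. Together with B1(ii), this gives:

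**(S)** Up to $O_*(\nu^{-1/2})$, the sample mean of this vector is zero. Its sample second moments are $\Sigma_\infty$ for contemporaneous errors, the matrices $\Xi_s$ for regressors, and zero otherwise.

(ii) For a unit vector $v$, write $v'w_t=a(L)'y_t+b'x_t$ with $a(z)=\sum_{j=1}^pa_jz^j$. Up to a term constant in $t$,

$$\det A(L)\,v'w_t=a(L)'\operatorname{adj}A(L)\,u_t+\big[a(L)'\operatorname{adj}A(L)B+\det A(L)\,b'\big]x_t .$$

Both filters on the right have degree at most $h$. They depend linearly on $v$ and vanish together only if $v=0$. By (S) and B1(iii), the sample variance of the right side, over $I$ without its first $3h$ dates, is at least $c-O_*(\nu^{-1/2})$ uniformly in $v$. By the triangle inequality, this variance is at most a constant times the sample variance of $v'w_t$ over $I$.

(iii) Since $G_{kl}(1)=0$, we may replace $x_t$ by $x_t-x_\infty$ in (A.1). The expansion then follows from (S).

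The first component of $\zeta_{kl}$ is the row of coefficients of $G_{kl}$ multiplied by the matrix $(\Xi_{s-j})$. If $G_{kl}\ne0$, its norm is bounded below by B1(iii). This is always so under B2(b).

If $G_{kl}=0$, then B2(a) is in force and $\Lambda_{kl}\ne I$. The second component is $M(\Lambda_{kl}\Sigma_\infty\Lambda_{kl}^*)$. By (A.2) and Lemma A.2, it is nonzero on the compact set of matrices with eigenvalues in $[c,C]$. By continuity its norm is bounded below. ∎

**Proof of Theorem 3.1.**

*Step 1: the pilot.* The sample covariance of $u_t$ and $w_t$ over $I_0$ is $O_*(n^{-1/2})$. By Lemma B.1(ii), the inverse sample covariance matrix of $w_t$ is bounded outside a negligible event. Hence

$$\min\{1,\|\hat b-\alpha_g\|\}=O_*(n^{-1/2}). \tag{B.1}$$

By Chebyshev's inequality, the pilot average of (B.1) is at most $Cn^{-1/2}$ w.p.a.1. The pilot group frequencies $\hat\pi_k$ are bounded away from zero w.p.a.1.

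On these events the triangle inequality shows that, for all $\boldsymbol a$, (3.1) is within $Cn^{-1/2}$ of

$$\sum_k\hat\pi_k\min_j\min\{1,\|\alpha_k-a_j\|\}.$$

This quantity is bounded away from zero when $K<K_0$, and it is zero at $\boldsymbol a=\boldsymbol\alpha$. For $T_0$ large, it follows that w.p.a.1 $\hat K=K_0$ and, after relabeling,

$$\|\boldsymbol a-\boldsymbol\alpha\|\le Cn^{-1/2}. \tag{B.2}$$

This proves (i).

The remaining individuals are independent of the pilot. We therefore condition on a pilot satisfying (B.2). All bounds below are uniform over such pilots, so the conclusions also hold unconditionally. By (B.1) and (B.2), the event $\{\hat g\ne g\}$ is negligible.

*Step 2: exact unbiasedness.* By Lemma A.1(ii), the conditional mean of $\bar Z_l(I_l;\boldsymbol\alpha)$ given the history before $I_l$ is an $\mathcal F_0$-measurable array $\bar V_l$. It vanishes on $\{g=l\}$.

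The variables $\hat g$ and $e_l$ are $\mathcal F_n$-measurable, and $S_k$ is determined before $I_1$ begins. Conditioning successively over $I_K,\dots,I_1$ gives

$$E\psi_k(\boldsymbol\alpha)=E[\lambda_kS_k(\alpha_k)],\qquad \lambda_k=\mathbf 1\{\hat g=k\}\prod_{l\ne k}\langle e_l,\bar V_l\rangle .$$

The variable $\lambda_k$ is $\mathcal F_n$-measurable and vanishes unless $g=k$. On $\{g=k\}$,

$$S_k(\alpha_k)=\sum_{t\in W}(u_t-\bar u_*)(w_t-\bar w_0)'. \tag{B.3}$$

Each error in (B.3) is dated after $n$ and multiplies a variable determined earlier. Thus (B.3) has mean zero given $\mathcal F_n$, and

$$E\boldsymbol\psi(\boldsymbol\alpha)=0 . \tag{B.4}$$

*Step 3: comparison with the oracle.* The array $\bar Z_l$ is a polynomial in $\boldsymbol\theta$ of fixed degree with $O_*(1)$ coefficients. On $\{g=k\}$, for $l\ne k$, Lemma B.1(iii) and (B.2) therefore give

$$\bar Z_l(I_0;\boldsymbol a)=\zeta_{kl}+O_*(n^{-1/2}).$$

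Its norm exceeds $c/2$ outside a negligible event, and $\|e_l\|\le\sqrt n$ always. Hence, on $\{g=k\}$,

$$e_l=\zeta_{kl}/\|\zeta_{kl}\|^2+O_*(n^{-1/2}),\qquad \omega_l(\boldsymbol\alpha)=1+O_*(n^{-1/2}), \tag{B.5}$$

and the coefficients of the polynomial $\omega_l$ are $O_*(1)$.

On $\{g\ne k\}$, each coefficient of $\psi_k$ is a negligible indicator times a variable of polynomial order in $T$. Such coefficients are $O_*(1)$. Altogether, $\boldsymbol\psi$ is a polynomial of fixed degree with $O_*(T)$ coefficients.

Define

$$s_k=\mathbf 1\{g=k\}\sum_{t=1}^Tu_t\dot w_t',\qquad \Phi_k=\frac1T\sum_{t=1}^TE\big[\mathbf 1\{g=k\}\dot w_t\dot w_t'\big],$$

and stack the $s_k$ in $\boldsymbol s=O_*(\sqrt T)$. By Lemma B.1(i), the difference between (B.3) and $s_k$ on $\{g=k\}$ is

$$O_*\big(\sqrt n+\sqrt{T/n}+T/n\big)=O_*(T^{1/3}).$$

The three terms come from the dates outside $W$, the terms with one block mean, and the term with both. Together with (B.5), this yields

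$$\boldsymbol\psi(\boldsymbol\alpha)=\boldsymbol s+O_*(T^{1/3}). \tag{B.6}$$

In the same way,

$$\sum_{t\in W}(w_t-\bar w_*)(w_t-\bar w_0)'=\sum_{t=1}^T\dot w_t\dot w_t'+O_*(n).$$

On $\{g=k\}$, derivatives of the weights are multiplied by $S_k(\alpha_k)=O_*(\sqrt T)$. It follows that

$$\mathcal J_T:=-T^{-1}E\,\partial\boldsymbol\psi(\boldsymbol\alpha)=\mathcal J+O(T^{-1/3}),\qquad \mathcal J=\operatorname{diag}(\Phi_k\otimes I_d). \tag{B.7}$$

By Lemma B.1(ii), the eigenvalues of each $\Phi_k$ are bounded away from zero for $T_0$ large. By B1(iii), $T^{-1}E\boldsymbol s\boldsymbol s'\ge c\mathcal J$. After increasing $T_0$, (B.6) and (B.7) show that $\mathcal J_T$ and

$$\Omega_T=T^{-1}E\boldsymbol\psi(\boldsymbol\alpha)\boldsymbol\psi(\boldsymbol\alpha)'$$

are bounded and have bounded inverses.

*Step 4: the root.* Let $N_2=N-N_1$ and $\Psi=(N_2T)^{-1}\sum_{i>N_1}\boldsymbol\psi_i$. The coefficients of this polynomial are within $O_P(N^{-1/2})$ of their bounded means. By (B.7), there is a fixed radius $r>0$ such that, for $T_0$ large, w.p.a.1

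$$\|I+\mathcal J^{-1}\partial\Psi(\boldsymbol\theta)\|\le1/2\qquad\text{whenever }\|\boldsymbol\theta-\boldsymbol\alpha\|\le r .$$

By (B.4) and (B.6), $\Psi(\boldsymbol\alpha)=O_P((NT)^{-1/2})$. Hence $\boldsymbol\theta\mapsto\boldsymbol\theta+\mathcal J^{-1}\Psi(\boldsymbol\theta)$ is w.p.a.1 a contraction of this ball into itself. The ball then contains exactly one root, and that root lies within $2\|\mathcal J^{-1}\Psi(\boldsymbol\alpha)\|$ of $\boldsymbol\alpha$.

For $T_0$ large, (B.2) places $\boldsymbol a$ within $r/4$ of $\boldsymbol\alpha$. This root is therefore $\hat{\boldsymbol\alpha}$ w.p.a.1. A Taylor expansion gives

$$\sqrt{NT}\operatorname{vec}(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)=\mathcal J_T^{-1}(N_2T)^{-1/2}\sum_{i>N_1}\boldsymbol\psi_i(\boldsymbol\alpha)+o_P(1). \tag{B.8}$$

The vectors $T^{-1/2}\boldsymbol\psi_i(\boldsymbol\alpha)$ are independent, with mean zero, variance $\Omega_T$ and bounded fourth moments. Lyapunov's central limit theorem applies.

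Moreover, $T^{-1/2}\|\boldsymbol\psi_i(\hat{\boldsymbol\alpha})-\boldsymbol\psi_i(\boldsymbol\alpha)\|$ is bounded by an $O_*(1)$ variable times a common $O_P(N^{-1/2})$ factor. Therefore

$$NT\hat V=\mathcal J_T^{-1}\Omega_T\mathcal J_T^{-1\prime}+o_P(1),$$

which proves (ii).

Finally, $\dot y_t=\alpha_g\dot w_t+u_t$ and $N_1/N\to0$. The oracle estimator thus satisfies (B.8) with $\mathcal J$ and $\boldsymbol s_i$ in place of $\mathcal J_T$ and $\boldsymbol\psi_i(\boldsymbol\alpha)$. Let

$$\operatorname{vec}\xi_N=(N_2T)^{-1/2}\sum_{i>N_1}\big(\mathcal J_T^{-1}\boldsymbol\psi_i(\boldsymbol\alpha)-\mathcal J^{-1}\boldsymbol s_i\big)$$

when $\hat K=K_0$ and (B.2) holds, and let $\xi_N=0$ otherwise. Given the pilot, the summands are independent with mean zero. They are $O_*(T^{1/3})$ by (B.6) and (B.7). Hence $E\|\xi_N\|^2\le CT^{-1/3}$, which proves (iii). ∎

## C Proof of the Result in Section 4

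**Proof of Theorem 4.1.** Let $\mathcal G_t$ be generated by $(g,\mu)$ and the data through date $t$. Let $\mathcal H_t$ be generated by $\mathcal G_{t-1}$ and $x_t$.

Take a bounded $\mathcal G_0$-measurable $b_0$ with mean zero. For $t\ge1$, take bounded $\mathcal H_t$-measurable $b_t$ with $E(b_t|\mathcal G_{t-1})=0$. For small $\epsilon$, multiplying the joint density by $\prod_t(1+\epsilon b_t)$ changes only the nuisance parameters. The score of the observed data is $E(\sum_tb_t|\text{data})$. We show that these scores are dense among the square integrable, mean-zero functions of the data.

Let $\phi$ be such a function, orthogonal to all these scores. Then

$$E(\phi|\mathcal G_0)=0,\qquad E(\phi|\mathcal H_t)=E(\phi|\mathcal G_{t-1})\quad\text{for all }t\ge1. \tag{C.1}$$

Within each group, the joint distribution of $\mu$ and the data is equivalent to Lebesgue measure. These identities therefore hold Lebesgue almost everywhere.

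Suppose $\phi$ depends only on the data through date $t$, as it does for $t=T$. Fix the earlier data and write $\phi(x,y)$ for its dependence on $(x_t,y_t)$. Let $\varphi$ be the standard normal density. By (C.1), for almost every $\mu$,

$$\int\phi(x,v+\beta_kx)\,\varphi(v-\rho_ky_{t-1}-\mu)\,dv$$

does not depend on $x$. The normal location family is complete, so $\phi(x,y)=F_k(y-\beta_kx)$ almost everywhere for some function $F_k$. Likewise $\phi(x,y)=F_l(y-\beta_lx)$.

Since $\beta_k\ne\beta_l$, the two arguments form a coordinate system for the plane. Thus $\phi$ is constant in $(x,y)$. By backward induction, $\phi$ depends only on $y_0$. The first identity in (C.1) then gives $\phi=0$, which proves density.

The score for any coefficient can therefore be approximated arbitrarily well by nuisance scores, so its efficient information is zero. In particular, there are one-dimensional submodels in which the coefficient moves at unit speed and the Fisher information $\iota>0$ is arbitrarily small. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator would be the convolution of $N(0,1/\iota)$ with another distribution, for each such $\iota$. That law would give probability zero to every bounded interval, which is impossible. ∎
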